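# Large Margin Classification without Paying for Noise near the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for inseparable data contain a term of order $\sqrt{\text{loss}\cdot K/m}$, where $m$ is the sample size and $K=R^2/\gamma^2$. We show that the loss under the square root can be replaced by the second moment of the comparison vector's *negative* margins. Correctly classified examples contribute nothing to this quantity, however small their margins. Examples close to the hyperplane contribute almost nothing, whatever their labels. Our learner competes with the ramp loss with leading constant one, in any dimension, and its excess error is minimax optimal up to logarithmic factors. In particular, the Freund–Schapire bound $2(\sqrt L+\sqrt{K/m})^2$, where $L$ is the squared hinge loss, can be replaced by $L/2+O((1+K)\log^2 m/m)$. The learner is randomized and is not computationally efficient.

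## 1 INTRODUCTION

A central fact about linear classification is that a large margin can substitute for a small dimension, even when the data are not separable. Suppose that examples $(x,y)\in\mathbb R^n\times\{-1,+1\}$ are i.i.d., with $\|x\|\le R$. For a comparison vector $w$ of length $1/\gamma$, write

$$K(w)=R^2\|w\|^2,\qquad L(w)=\mathrm E\,(1-y\,w\cdot x)_+^2 .$$

Freund and Schapire [5, Corollary 4] bounded the expected error of the voted perceptron. For a fixed $w$, their theorem gives

$$\mathrm E\,\mathrm{err}\le 2\Big(\sqrt{L}+\sqrt{K/(m+1)}\Big)^2. \tag{1}$$

Later work has replaced $L$ by other losses. Mohri and Rostamizadeh [14] treat a family of convex losses, and Srebro, Sridharan and Tewari [15] treat smooth ones. Rademacher bounds [2] give excess $O(\sqrt{K/m})$ for any Lipschitz loss. For the margin error $M=\Pr[y\,w\cdot x<1]$, McAllester [13] obtained $M+\tilde O(\sqrt{MK/m}+K/m)$, and Larsen and Schalburg [11] determined the logarithmic factors in such generalization bounds. Optimal agnostic learners are now known for VC classes [12] and for partial concept classes [19]. The optimal rate is also known for the SVM on separable data [7].

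When the comparison loss is a constant, the excess over it in these agnostic bounds is of order at least $\sqrt{K/m}$. The square root can be absorbed by enlarging the coefficient of the loss, by using a gap between the surrogate and the error [8], or by allowing abstention at a cost below $1/2$ [3].

In this paper we keep the coefficient equal to one and reduce the square-root term itself. Let $g(r)=\max\{-1,\min\{1,r\}\}$, and define

$$\rho(w)=\mathrm E\,\frac{1-g(y\,w\cdot x)}2,\qquad V(w)=\mathrm E\big[(w\cdot x)^2\,\mathbf 1\{y\,w\cdot x<0\}\big].$$

The ramp loss $\rho(w)$ is the error rate of $\mathrm{sign}(w\cdot x-\tau)$ with $\tau$ uniform on $[-1,1]$. It is at most the margin error and at most half the hinge loss. With one parameter suitably tuned, our learner satisfies

$$\mathrm E\,\mathrm{err}\le\rho+\tilde O\Big(\sqrt{\min\{V,\rho\}\,K/m}+K/m\Big)\qquad(K\ge1). \tag{2}$$

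For example, let $K$ be constant. Let half of the distribution have $|w\cdot x|\le m^{-1/2}$ and arbitrary labels, and let the other half be classified correctly by $w$. The earlier bounds give excess of order $m^{-1/2}$, whereas (2) gives $\tilde O(1/m)$.

Section 2 describes the learner and Section 3 proves (2). Section 4 gives a matching lower bound and shows that (2) has no analogue in which $w$ is fitted to the sample.

## 2 THE ALGORITHM

The learner has two stages. The first forecasts the mean of the label. It predicts where the forecast is noticeably different from zero and defers elsewhere. The second stage handles the deferred region, where a linear signal may remain that is too weak to estimate accurately. An accurate estimate is not needed there. The error of a randomized prediction is linear in its mean, so an unbiased estimate suffices. Such an estimate must be truncated to give a probability, and the first stage ensures that the truncated part has little correlation with the label.

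Several ingredients are borrowed. The first stage is defensive forecasting [18]. It is run against Gaussian perturbations of linear functions, as in PAC-Bayesian margin bounds [10, 13], and at several scales, as in [1]. Deriving loss guarantees from residual tests follows [6]. Averaging online predictors to obtain guarantees on many regions at once follows [16]. The second stage uses a simple Bernoulli factory [9].

**Notation.** Rescale so that $R=1$. Append a coordinate to $x$ so that $\|x\|=1$, and give $w$ a zero in that coordinate. The algorithm has a parameter $\delta\in(0,1/14]$. Put

$$\Lambda=\ln m,\quad T=\lfloor m/3\rfloor,\quad N=\lceil400\Lambda\rceil,\quad J=\lceil\log_2m\rceil,$$

$$\sigma^{-2}=10^4\Lambda,\quad \lambda=\delta/48,\quad\theta=\lambda/(3J).$$

The letter $\zeta$ denotes an independent standard normal variable. For a function $\psi$ on $\mathbb R$, we write $\overline\psi(r)=\mathrm E\,\psi(r+\sigma\zeta)$.

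A forecast $f\in[-1,1]$ determines a prediction and a deferral weight,

$$h(f)=g(f/\delta),\qquad\omega(f)=1-|h(f)|.$$

Given $N$ signs, their *truncated vote* is their average if this lies in $[-1/2,1/2]$, and zero otherwise. Let $B(r)$ be the expected truncated vote of $N$ independent signs of mean $g(r)$.

**Tests.** A test is a pair $(a,\psi)$, where $a$ is a continuous function of the forecast and $\psi$ is a bounded function on $\mathbb R$. Put $\sigma_j=2^{-j}\sigma$ and

$$\Delta_j(r)=g(r)-\mathrm E\,g(r+\sqrt3\sigma_j\zeta),\qquad\varphi_j(r)=\theta\sigma_j^{-2}\Delta_j(2^{-j}r).$$

We also need three functions that are bounded by one in absolute value and vanish on $[-1/4,1/4]$:

$$\begin{aligned}
\psi_1(r)&=\mathrm{sign}(r)\,\mathbf 1\{|r|\ge1/2\},\\
\psi_2(r)&=\tfrac13\Big(2\,\mathrm E\,g\big((r+\sqrt3\sigma\zeta)/2\big)-g(r)\Big)\mathbf 1\{|r|>1/4\},\\
\psi_3(r)&=\tfrac12\big(g(r)-B(r)\big)\mathbf 1\{|r|>1/4\}.
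\end{aligned}$$

The list $\mathcal T$ consists of the following $O(\Lambda)$ tests:

- $(h,-\lambda)$ and $(h|h|,1/2)$, whose second entries are constant functions;
- $(a,\lambda g)$ and $(a,\varphi_j)$, for $a\in\{|h|,\omega\}$ and $1\le j\le J$;
- $(\omega,\pm\delta\psi_i)$, for $i=1,2,3$.

Let $\pi$ be the law of a uniformly chosen test together with an independent $v\sim\mathcal N(0,\sigma^2I)$. For a label $y$ and a forecast $f$, write

$$\xi=y-f,\qquad \ell=1-yf\in[0,2].$$

The *wealth* after $t$ examples and forecasts is

$$W_t=\int\exp\Big(\sum_{i\le t}\big[\xi_ia_i\psi(v\cdot x_i)-\ell_ia_i^2\psi(v\cdot x_i)^2\big]\Big)\,d\pi ,$$

where $a_i$ is the value of $a$ at the $i$th forecast. The algorithm appears in Figure 1. The absolute constants $C_1,C_2\ge1$ are fixed in Lemmas 4 and 6.

> **Training.** Use three disjoint blocks of $T$ examples.
>
> 1. On the first block, for $t=1,\dots,T$, define $f_t(x)$ as the least forecast that would give $W_t\le W_{t-1}$ for both labels if $x_t$ were $x$. Forecast $f_t(x_t)$. Set
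> $$\hat h(x)=\tfrac1T\textstyle\sum_th(f_t(x)),\qquad\hat\omega(x)=\tfrac1T\sum_t\omega(f_t(x)).$$
> 2. Let $\hat\Sigma$ be the average of $\hat\omega(x)xx^\top$ over the second block. Set $\kappa=C_2\Lambda^2/(\delta^2m)$ and $H=(\hat\Sigma+\kappa I)^{-1}$.
> 3. From the third block form $N$ disjoint groups of size $\lfloor T/N\rfloor$. Let $\hat\mu_i$ be the average of $\hat\omega(x)yx$ over group $i$. Set $v_i=H\hat\mu_i/(4C_1\delta)$.
>
> **Prediction.** Given $x$, draw one $\zeta$. Then draw independent signs with means $g(v_i\cdot x+\sigma\zeta)$, $i=1,\dots,N$, and let $q$ be their truncated vote. Predict $+1$ with probability $(1+\hat h(x)+\hat\omega(x)q)/2$.

*Figure 1: The two-stage learner.*

The last expression is a probability because $|\hat h|+\hat\omega\le1$. If $T<N$, the learner simply tosses a coin.

## 3 ANALYSIS

Fix $w$ and abbreviate

$$s=w\cdot x,\qquad K=\|w\|^2,\qquad V_*=\min\{V(w),\rho(w)\},\qquad \varepsilon=\frac{(1+K)\Lambda^2}{\delta m}.$$

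The letter $C$ denotes absolute constants. We may assume that $m$ exceeds an absolute constant and that $K\le m$, since otherwise the bound to be proved is trivial.

A quantity is *negligible* if it is uniformly $O(m^{-10})$. By the choice of $\sigma$, the quantity $\mathrm E[(1+|\zeta|)\mathbf 1\{2\sigma|\zeta|\ge1/8\}]$ is negligible. By Hoeffding's inequality, $B(r)-r$ is negligible for $|r|\le1/4$, and $B(r)$ is negligible for $|r|\ge3/4$.

For a function $F(x,y,f)$, write

$$\langle F\rangle=\frac1T\sum_{t=1}^T\mathrm E_{(x,y)}F\big(x,y,f_t(x)\big),$$

where $(x,y)$ is a fresh example. This is a random variable determined by the first block.

### 3.1 THE FORECASTER

**Lemma 1** *The forecasts in Figure 1 exist. For every sequence of examples, every $(a,\psi)\in\mathcal T$ and every vector $u$,*

$$\sum_{t\le T}\Big[\xi_ta_t\overline\psi(u\cdot x_t)-\ell_ta_t^2\,\overline{\psi^2}(u\cdot x_t)\Big]\le\frac{1+\|u\|^2}{\sigma^2}. \tag{3}$$

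**Proof:** We have $\ell=(\xi^2+1-f^2)/2$, and $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$. Thus, if $y$ has mean $f$, every real $\tau$ satisfies

$$\mathrm E\,e^{\xi\tau-\ell\tau^2}\le\big(1+\tau^2(1-f^2)/2\big)\,e^{-\tau^2(1-f^2)/2}\le1 .$$

Fix the past and $x_t$. Let $I_y$ be the set of forecasts for which label $y$ gives $W_t\le W_{t-1}$. By the inequality above, $I_{+1}\cup I_{-1}=[-1,1]$. Both sets are closed, by continuity in $f$. Also $y\in I_y$, since $f=y$ gives $\xi=\ell=0$. The interval is connected, so the two sets intersect, and the forecast exists.

It follows that $W_T\le1$. Now use the change-of-measure inequality

$$\int F\,d\nu\le\mathrm{KL}(\nu\|\pi)+\ln\int e^F d\pi,$$

with $\nu$ concentrated on the given test and $v\sim\mathcal N(u,\sigma^2I)$. The divergence is $\|u\|^2/(2\sigma^2)+\ln|\mathcal T|$, which gives (3). ■

Since $f_t$ depends only on earlier examples, taking expectations in (3) gives, for each fixed $u$,

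$$\mathrm E\big\langle\xi a\,\overline\psi(u\cdot x)\big\rangle\le \mathrm E\big\langle\ell a^2\,\overline{\psi^2}(u\cdot x)\big\rangle+\frac{1+\|u\|^2}{\sigma^2T}. \tag{4}$$

The next lemma removes the smoothing from $g$.

**Lemma 2** *For $a\in\{|h|,\omega\}$,*

$$\mathrm E\big\langle\xi a\,(g-\overline g)(s)\big\rangle\le\lambda\,\mathrm E\big\langle\ell a^2\mathbf 1\{|s|\ge1/2\}\big\rangle+C\varepsilon, \tag{5}$$

$$\mathrm E\big\langle\xi a\,g(s)\big\rangle\le2\lambda\,\mathrm E\langle\ell a^2\rangle+C\varepsilon. \tag{6}$$

**Proof:** Put $g_j(r)=\mathrm E\,g(r+\sigma_j\zeta)$. Then $g_0=\overline g$ and $|g-g_J|\le1/m$. Since $\sigma_j^2+3\sigma_j^2=\sigma_{j-1}^2$,

$$\overline{\varphi_j}(2^js)=\theta\sigma_j^{-2}(g_j-g_{j-1})(s).$$

The function $g$ is 1-Lipschitz, so $|\Delta_j|\le\sqrt3\sigma_j$. It is linear on $[-1,1]$, so $\Delta_j(r)/\sigma_j$ is negligible for $|r|\le3/4$. Hence

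$$\overline{\varphi_j^2}(2^js)\le\theta^2\sigma_j^{-2}\big(3\cdot\mathbf 1\{|s|\ge1/2\}+O(m^{-10})\big).$$

Apply (4) to $(a,\varphi_j)$ with $u=2^jw$, and divide by $\theta\sigma_j^{-2}$. This gives

$$\mathrm E\langle\xi a\,(g_j-g_{j-1})(s)\rangle\le3\theta\,\mathrm E\langle\ell a^2\mathbf 1\{|s|\ge1/2\}\rangle+\frac{1+K}{\theta T}+O(m^{-10}).$$

Summing over $1\le j\le J$ proves (5). The test $(a,\lambda g)$ with $u=w$ gives $\mathrm E\langle\xi a\overline g(s)\rangle\le\lambda\mathrm E\langle\ell a^2\rangle+C\varepsilon$. Adding this to (5) proves (6). ■

### 3.2 THE REGION WHERE THE FIRST STAGE PREDICTS

The comparison vector has correlation

$$\mathrm E\,yg(s)=\langle|h|\,yg(s)\rangle+\langle\omega\, yg(s)\rangle.$$

We first show that the first stage matches the first term.

**Lemma 3** $\ \mathrm E\langle|h|\,yg(s)\rangle\le\mathrm E\langle yh\rangle+\delta V_*/2+C\varepsilon$.

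**Proof:** Let $S=h^2\big(1-\mathrm{sign}(f)g(s)\big)\ge0$. Since $|f|\ge\delta|h|$, we have $f\,(|h|g(s)-h)\le-\delta S$. Write $y=f+\xi$, and use (6) together with the test $(h,-\lambda)$. We obtain

$$\mathrm E\big\langle y\,(|h|g(s)-h)\big\rangle\le-\delta\,\mathrm E\langle S\rangle+3\lambda\,\mathrm E\langle\ell h^2\rangle+C\varepsilon. \tag{7}$$

Next, $\xi h|h|=\ell h^2(1-2\cdot\mathbf 1\{yf<0\})$. The test $(h|h|,1/2)$, with $h^4\le h^2$ and $\ell\le2$, therefore gives

$$\mathrm E\langle\ell h^2\rangle\le8\,\mathrm E\langle h^2\mathbf 1\{yf<0\}\rangle+C\varepsilon .$$

Let $z=\min\{1,(-ys)_+\}$. Then $\mathrm E z^2\le V_*$, because $z^2$ is pointwise at most both $(-ys)_+^2$ and the ramp loss. If $yf<0$, then

$$\mathrm{sign}(f)g(s)=g(-ys)\le z\le(1+z^2)/2.$$

Thus $h^2\mathbf 1\{yf<0\}\le2S+z^2$, and so

$$\mathrm E\langle\ell h^2\rangle\le16\,\mathrm E\langle S\rangle+8V_*+C\varepsilon.$$

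Substitute this into (7). The terms in $S$ cancel because $48\lambda=\delta$. ■

### 3.3 THE DEFERRED REGION

On the deferred region, truncating a linear function hardly changes its correlation with the label. We need this for all vectors simultaneously, because the second stage will use a vector that depends on the first block.

**Lemma 4** *There are an absolute constant $C_1\ge1$ and an event $\mathcal E$, determined by the first block and of probability at least $1-6m^{-10}$, on which the following hold for every $u$. For $i=1,2,3$,*

$$\big|\langle\omega y\,\overline{\psi_i}(u\cdot x)\rangle\big|\le7\delta\,\big\langle\omega\,\overline{|\psi_i|}(u\cdot x)\big\rangle+\frac{C(1+\|u\|^2)\Lambda}{\delta m}. \tag{8}$$

*For $F\in\{g,B\}$,*

$$\big|\big\langle\omega y\,\big(u\cdot x-\overline F(u\cdot x)\big)\big\rangle\big|\le C_1\Big(\delta\,\langle\omega\,(u\cdot x)^2\rangle+\frac{(1+\|u\|^2)\Lambda}{\delta m}\Big). \tag{9}$$

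**Proof:** Fix $\psi=\pm\psi_i$ and put

$$X_t(v)=\omega_t\big(y_t\psi(v\cdot x_t)-3\delta|\psi(v\cdot x_t)|\big).$$

We have $|f|\omega\le\delta\omega$ and $\ell\omega^2\psi^2\le2\omega|\psi|$. Hence (3), applied to $(\omega,\delta\psi)$, gives

$$\mathrm E_{v\sim\mathcal N(u,\sigma^2I)}\sum_tX_t(v)\le\frac{1+\|u\|^2}{\delta\sigma^2}. \tag{10}$$

Let $\mathrm E_t$ denote expectation over the $t$th example given its predecessors. We have $|\delta X_t|\le1$ and $X_t^2\le4\omega_t|\psi(v\cdot x_t)|$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the variable

$$\exp\sum_t\Big(\delta\,\mathrm E_tX_t(v)-\delta X_t(v)-4\delta^2\,\mathrm E_t\big[\omega_t|\psi(v\cdot x_t)|\big]\Big)$$

has expectation at most one for each $v$. By Markov's inequality, its average over $v\sim\mathcal N(0,\sigma^2I)$ is at most $m^{10}$, except with probability $m^{-10}$. Let $\mathcal E$ be the event that this holds for all six choices of $\psi$. On $\mathcal E$, changing measure to $\mathcal N(u,\sigma^2I)$ bounds the mean of the exponent by $\|u\|^2/(2\sigma^2)+10\Lambda$, for every $u$. Combining this with (10) and dividing by $\delta T$ proves (8).

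For (9), put $c_j(r)=2^j\,\overline g(2^{-j}r)$. The indicator in the definition of $\psi_2$ changes that function only negligibly, so

$$c_{j+1}(r)-c_j(r)=2^j\big(3\overline{\psi_2}(2^{-j}r)+O(m^{-10})\big).$$

Let $j_*\ge0$ be the least integer with $2^{j_*}\ge2\|u\|$. Then $2^{j_*}\le1+4\|u\|$, and

$$c_{j_*}(u\cdot x)=u\cdot x+O(2^{j_*}m^{-10}).$$

Each $\psi_i$ vanishes on $[-1/4,1/4]$, so $\overline{|\psi_i|}(r)\le64r^2+O(m^{-10})$. Apply (8) to $\psi_2$ and $2^{-j}u$ for $0\le j<j_*$. For $F=g$, the left side of (9) is then at most

$$C\sum_{j<j_*}2^j\Big(\delta4^{-j}\langle\omega(u\cdot x)^2\rangle+\frac{(1+4^{-j}\|u\|^2)\Lambda}{\delta m}\Big)+O(2^{j_*}m^{-10}),$$

which has the required form. Finally, $\overline g-\overline B$ differs negligibly from $2\overline{\psi_3}$. One more application of (8) gives the case $F=B$. ■

The right side of (9) involves all margins, positive and negative. The next lemma shows that the negative ones control the rest.

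**Lemma 5** *On $\mathcal E$, $\ \langle\omega s^2\rangle\le128\,V(w)+C\varepsilon$.*

**Proof:** For $t>0$, apply (8) to $\psi_1$ and $u=w/t$. Since $y\psi_1(r)=|\psi_1(r)|-2\cdot\mathbf 1\{yr\le-1/2\}$, we get

$$(1-7\delta)\big\langle\omega\overline{|\psi_1|}(s/t)\big\rangle\le2\Pr[ys/t+\sigma\zeta\le-1/2]+\frac{C(1+K/t^2)\Lambda}{\delta m}.$$

Here $1-7\delta\ge1/2$, and $\overline{|\psi_1|}(r)\ge1/2$ for $|r|\ge1$. Therefore

$$\langle\omega\,\mathbf 1\{|s|\ge t\}\rangle\le8\Pr[ys\le-t/4]+\frac{C(1+K/t^2)\Lambda}{\delta m}.$$

Integrate against $2t\,dt$ over $1/m\le t\le\sqrt K$. The first term contributes at most $128V(w)$. The second contributes at most $C\varepsilon$, as $K\le m$. Values $t<1/m$ contribute at most $m^{-2}$ to $\langle\omega s^2\rangle$, and $|s|\le\sqrt K$ always. ■

We turn to the second stage. Let $G$ be the expectation of $\hat\omega(x)\,y\,q$ given the first two blocks. Thus $G$ averages over the third block, the test example and the learner's coins.

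**Lemma 6** *Let $C_2$ be a sufficiently large absolute constant. On an event $\mathcal E'\subseteq\mathcal E$ of probability $1-O(1/m)$, both*

$$G\ge-C\varepsilon\qquad\text{and}\qquad G\ge\langle\omega ys\rangle-3C_1\delta\langle\omega s^2\rangle-C\varepsilon .$$

**Proof:** Condition on a first block in $\mathcal E$. Put

$$\mu=\langle\omega yx\rangle,\qquad\Sigma=\langle\omega xx^\top\rangle,\qquad A=\Sigma+\kappa I.$$

*The matrix $H$.* We use the intrinsic-dimension matrix Bernstein inequality [17, Theorem 7.7.1]. It concerns independent, centered, symmetric matrices $Z_i$ with $\lambda_{\max}(Z_i)\le b$ and $\sum_i\mathrm EZ_i^2\preceq D$. For $t\ge\|D\|^{1/2}+b/3$, it states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\,\mathrm{tr}D}{\|D\|}\exp\Big(\frac{-t^2/2}{\|D\|+bt/3}\Big).$$

Apply it to the centered versions of $\pm\hat\omega(x_i)A^{-1/2}x_ix_i^\top A^{-1/2}/T$ over the second block. Take $t=1/2$, $b=1/(\kappa T)$, and $D=b(A^{-1/2}\Sigma A^{-1/2}+ee^\top)$, where $e$ is any unit vector. Then $b\le\|D\|\le2b$ and $\mathrm{tr}D/\|D\|\le1+1/\kappa\le2m$. So, with probability $1-O(1/m)$,

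$$\tfrac12A\preceq H^{-1}\preceq\tfrac32A .$$

This event defines $\mathcal E'$. On it, $HAH\preceq2H$. Condition also on such a second block.

*The mean prediction.* The vectors $v_i$ are i.i.d. with mean $u=H\mu/(4C_1\delta)$. For a fixed $x$, the number $v_i\cdot x$ is an average of $\lfloor T/N\rfloor$ independent terms. Each term is bounded in absolute value by $1/(\kappa\delta)\le m$. Its second moment is at most

$$x^\top H\Sigma Hx/\delta^2\le2/(\kappa\delta^2).$$

Now $\lfloor T/N\rfloor\kappa\delta^2$ is at least an absolute constant times $C_2\Lambda$. For large $C_2$, the scalar Bernstein inequality thus gives

$$\Pr\big[|v_i\cdot x-u\cdot x|>1/8\big]\le m^{-13}.$$

Fix $\zeta$ as well, and let $r=u\cdot x+\sigma\zeta$. Averaged over the third block, the $N$ signs are i.i.d. There are two cases.

- If $|r|\le7/8$, their mean is $r+O(m^{-12})$. Their joint law is then within negligible total variation distance of the law defining $B(r)$.
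- If $|r|>7/8$, their mean has absolute value at least $3/4-O(m^{-13})$. Both their expected truncated vote and $B(r)$ are then negligible.

In both cases the expected truncated vote is $B(r)+O(m^{-10})$. Hence

$$G=\langle\omega y\overline B(u\cdot x)\rangle+O(m^{-10}).$$

*The correlation.* Let $Q=\mu^\top H\mu\ge0$. By (9) and $\kappa\ge\Lambda/(\delta^2m)$,

$$G\ge\mu\cdot u-C_1\delta\,u^\top Au-C\varepsilon\ge\frac{Q}{4C_1\delta}-\frac{2Q}{16C_1\delta}-C\varepsilon=\frac Q{8C_1\delta}-C\varepsilon .$$

This proves the first claim. For the second, Cauchy–Schwarz gives

$$\langle\omega ys\rangle=w\cdot\mu\le\frac Q{8C_1\delta}+2C_1\delta\,w^\top H^{-1}w\le\frac Q{8C_1\delta}+3C_1\delta\big(\langle\omega s^2\rangle+\kappa K\big),$$

and $\delta\kappa K\le C_2\varepsilon$. ■

### 3.4 COMBINING THE TWO STAGES

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ and $\eta\in(0,1]$. Run the learner of Figure 1 with $\delta=c\eta$ on $m$ i.i.d. examples from any distribution with $\|x\|\le R$. Then its probability of error on a fresh example, over the sample and its own coins, is at most*

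$$\inf_w\left\{\rho(w)+\eta\min\{V(w),\rho(w)\}+\frac{C\,(1+R^2\|w\|^2)\ln^2m}{\eta\,m}\right\}.$$

**Proof:** The error probability is $(1-\mathrm E\langle yh\rangle-\mathrm EG)/2$, while

$$\rho(w)=\big(1-\langle|h|yg(s)\rangle-\langle\omega yg(s)\rangle\big)/2.$$

Let $Y=\mathrm E\langle\omega yg(s)\rangle$. By Lemma 3, it is enough to prove

$$Y\le\mathrm EG+C\delta V_*+C\varepsilon \tag{11}$$

and then to choose $c$ small. We prove (11) for each of the two quantities in the minimum defining $V_*$.

*The bound with $\rho(w)$.* Write $y=f+\xi$, and use $|f|\omega\le\delta\omega$ and (6). This gives

$$Y\le2\delta\,\mathrm E\langle\omega\rangle+C\varepsilon.$$

Moreover,

$$\mathrm E\langle\omega\rangle=\mathrm E\langle\omega(1-yg(s))\rangle+Y\le2\rho(w)+Y.$$

Hence $Y\le8\delta\rho(w)+C\varepsilon$. Lemma 6 and $|G|\le1$ give $\mathrm EG\ge-C\varepsilon$, and (11) follows in this case.

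*The bound with $V(w)$.* We have $|(g-\overline g)(s)|\le\mathbf 1\{|s|\ge1/2\}+O(m^{-10})$, and $\mathbf 1\{|s|\ge1/2\}\le4s^2$. Writing $y=f+\xi$ and using (5), we get

$$Y\le\mathrm E\langle\omega y\overline g(s)\rangle+C\delta\,\mathrm E\langle\omega s^2\rangle+C\varepsilon .$$

On $\mathcal E'$, inequality (9) and Lemma 6 give

$$\langle\omega y\overline g(s)\rangle\le G+4C_1\delta\langle\omega s^2\rangle+C\varepsilon.$$

The complement of $\mathcal E'$ costs $O(1/m)$, because $\langle\omega y\overline g(s)\rangle$ and $G$ lie in $[-1,1]$. Finally, Lemma 5 and $s^2\le K$ give $\mathrm E\langle\omega s^2\rangle\le128V(w)+C\varepsilon$. This proves (11). ■

**Corollary 8** *Given $v\ge0$ and $k\ge1$, take $\eta=\min\{1,\ln m\cdot\sqrt{k/(vm)}\}$, with $\eta=1$ if $v=0$. For every $w$ with $K(w)\le k$ and $\min\{V(w),\rho(w)\}\le v$,*

$$\mathrm E\,\mathrm{err}\le\rho(w)+C\Big(\ln m\cdot\sqrt{vk/m}+\frac{k\ln^2m}{m}\Big).$$

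This follows by substitution, and it is the precise form of (2). Since $\rho(w)$ is at most the margin error, it also recovers the expected-error rate of [11, 13] up to logarithmic factors.

For the loss used by Freund and Schapire, no tuning is needed.

**Corollary 9** *With $\eta=1/8$,*

$$\mathrm E\,\mathrm{err}\le\inf_w\Big\{\tfrac12L(w)+\frac{C(1+R^2\|w\|^2)\ln^2m}{m}\Big\}.$$

**Proof:** Apply Theorem 7 to $2w$, and use the inequality $1-g(2t)+(-t)_+^2\le(1-t)_+^2$. For $t\le1/2$, its left side is at most $1-2t+t^2$. For $t\ge1/2$, its left side is zero. ■

Compared with (1), the coefficient of $L$ drops from $2$ to $1/2$, and the term $4\sqrt{LK/m}$ disappears. No smaller coefficient is possible: if the labels are fair coins, every learner has error $1/2$, while $L(0)=1$.

## 4 LOWER BOUNDS

The usual hypercube constructions show that both terms in Corollary 8 are necessary.

**Theorem 10** *Let $1\le k\le m$ be an integer and let $0\le v\le1$. For every learner there are a distribution and a vector $w$ with $K(w)\le k$, $V(w)\le v$ and*

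$$\mathrm E\,\mathrm{err}\ge\rho(w)+\tfrac1{14}\max\big\{\sqrt{vk/m},\,k/m\big\}.$$

**Proof:** Draw $w$ uniformly from $\{-1,+1\}^k$. Give each basis vector $e_j$ mass $p$, and let its label equal $w_j$ with probability $(1+\beta)/2$. Put the remaining mass at the origin, with a fair label. Then $\rho(w)$ is the Bayes error. The excess error is $p\beta$ times the sum over $j$ of the probability of predicting $-w_j$ at $e_j$.

If $v<k/m$, take $p=1/(2m)$ and $\beta=1$, so that $V(w)=0$. Each $e_j$ is absent from the sample with probability at least $1/2$. The average excess is therefore at least $k/(8m)$.

Otherwise take $p=v/k$ and $\beta=\frac12\sqrt{k/(vm)}\le\frac12$, so that $V(w)\le v$. Two sample laws that differ only in $w_j$ have divergence

$$mp\beta\ln\frac{1+\beta}{1-\beta}\le4mp\beta^2=1.$$

By Pinsker's inequality, the average probability of predicting $-w_j$ is at least $(1-2^{-1/2})/2>1/7$. The average excess is thus at least $v\beta/7$. ■

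Freund and Schapire state their bound in terms of the $m+1$ observed examples, with the infimum over $w$ inside the expectation. Theorem 7 uses population quantities, and this is unavoidable.

**Proposition 11** *Fix $C$ and $\eta$. For large $m$, no learner satisfies the bound of Theorem 7 with $\rho$ and $V$ replaced by averages over the $m+1$ training and test examples, and with the infimum taken inside the expectation.*

**Proof:** Let $x$ be uniform on $n\ge2(m+1)^2$ orthonormal vectors, and let $y$ be a fair coin. Every learner has error $1/2$. The vector $w=0$ always gives the value $1/2+O(\ln^2m/m)$.

With probability at least $1/2$, the instances are distinct. In that case take $w=\beta\sum_iy_ix_i$ with $\beta=\ln^{-3}m$. Its empirical ramp loss is $(1-\beta)/2$, its empirical $V$ is zero, and $\|w\|^2=\beta^2(m+1)$. The proposed bound is therefore at most

$$\tfrac12-\tfrac\beta4+O\big((\beta^2+1/m)\ln^2m\big),$$

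which is less than $1/2$ for large $m$. ■

In particular, Theorem 7 cannot be obtained by applying the leave-one-out conversion to a mistake bound of the same form.

## 5 CONCLUSIONS AND SUMMARY

Over comparison vectors with $K(w)\le k$ and $V(w)\le v$, the minimax excess error over the ramp loss is $\sqrt{vk/m}+k/m$, up to logarithmic factors, for $v\le1$ and $1\le k\le m$. This holds even when the loss itself is a constant. The slow term comes only from misclassified examples, weighted by their squared distance from the hyperplane.

The improvement is statistical. The first stage integrates a nonconvex function over weight vectors, and we do not know how to do this efficiently. An efficient learner satisfying Theorem 7 would come within a factor $1+\eta$ of the best margin error, up to a vanishing additive term. No polynomial-time algorithm is known for that task; see [4] for hardness results for proper learners.

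Two questions remain open. The first is whether the logarithms can be removed. They matter when the loss is at most of order $K/m$, up to logarithmic factors, and in that range the classical bounds are still better. The second is whether a single learner can achieve Theorem 7 for all $\eta$ at once.

## References

[1] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

[3] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[4] I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335, 2019.

[5] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. In *COLT*, 1998.

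[6] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS*, 2023.

[7] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[8] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. arXiv:2007.12618, 2020.

[9] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

[10] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

[11] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[12] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[13] D. McAllester. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

[14] M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

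[15] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[16] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*, 2022.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

[18] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[19] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
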